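# Sharing Base Models Under Local Distribution Shifts: A Tight Hierarchy for Black-Box Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A population is often divided into many small segments, each with its own shift between training and deployment. We ask how many labels a segment needs when shared base models must be found by a black-box learner and nothing is assumed about how the segments are related. A learner has *order* $q$ if it can optimize sums of terms that each involve $q$ predictions. For $q\ge2$, we prove that the minimax average test regret against the best assignment of $K$ models to segments is of order
$$\min\Big\{1,\sqrt{\eta\Lambda_q(K)/n}\Big\},\qquad \Lambda_q(K)=\min_{r\in\mathbb N,\ 1\le r\le q/2}rK^{1/r}.$$
Here $n$ is the sample size per segment and $\eta$ bounds the known importance weights. The result holds for finite model classes and bounded convex Lipschitz losses. It requires sufficiently many segments, and a call budget between $(n/\eta)^{\lfloor q/2\rfloor}$ and a small power of the log-cardinality of the class. For approximate learners, the lower bound holds against exponentially many calls. We also show that the hierarchy collapses when the segments overlap. On a finite input space with a known pooled test covariate distribution, and with polynomially many segments, order two attains the optimal factor $\log K$. The lower bound rests on a dimension-free comparison inequality for polynomial threshold functions.

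## 1 Introduction

Prediction systems are commonly deployed over many segments, such as countries or device types. The segments can have very different distributions, and within each one the labeled data may be a biased sample of the deployment population. Most segments are too small to support a model of their own.

Wilkins-Reeves et al. (2024) formalize this setting as *local distribution shift*. They train a few base models on clusters of segments, and each segment then combines and refines them. Their design follows two principles: use existing learners as black boxes, and make no assumption across segments. Their generalization bound treats the base models as given. It leaves open whether good base models can be found under these two principles.

With unrestricted computation, the answer is simple. If $K$ models suffice for the population and there are many segments, each segment only has to choose among $K$ options. This costs about $\log K$ labels at constant accuracy (Crammer & Mansour, 2012; Deng & Qiao, 2024). The corresponding estimator, however, optimizes jointly over all models and assignments.

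We show that the cost with a black box is determined by how many predictions one term of its training objective can involve. We call this number its *order*. Weighted regression has order one, pairwise and Siamese objectives have order two, and triplet objectives have order three. In the regime of Theorem 5.2, the optimal regret is of order $\min\{1,\sqrt{\eta\Lambda/n}\}$, with $\Lambda$ as follows.

| Order of the learner | Cost per segment $\Lambda$, up to universal constants |
|---|---|
| $2$ or $3$ | $K$ |
| $4$ or $5$ | $\sqrt K$ |
| $2r$ or $2r+1$, with $1\le r\le\log K$ | $rK^{1/r}$ |
| at least $2\log K$ | $\log K$ |

We make four contributions.

- **An estimator for every order.** It builds segment-specific linear combinations of learned base models. The number of learner calls does not depend on the number of segments or the size of the class (Theorem 5.3).
- **A matching lower bound.** It covers adaptive procedures with arbitrary outputs, exact learners, and objectives that couple different segments. It needs no complexity assumption, but requires the class to be large relative to the call budget (Theorem 5.4).
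- **A collapse under overlap.** If the test covariate distributions overlap and their average is known, order two attains the cost $\log K$, given a finite input space and enough segments (Theorem 5.5). The hierarchy is thus a price of assuming nothing across segments.
- **A comparison inequality.** Consider independent blocks of $q$-wise uniform bits, each with full support. If a degree-$q$ polynomial inequality has non-negligible probability under this law, then it has non-negligible probability under uniform bits, regardless of the number of blocks (Theorem 5.6).

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 gives the estimators and Section 5 their analysis. Section 6 concludes. The remaining details and proofs are in the appendices.

## 2 Related Work

The closest work falls into three groups.

**Adaptation and sharing across domains.** Reddi et al. (2015) shrink an importance-weighted fit toward an unweighted one. Wilkins-Reeves et al. (2024) replace the latter by a combination of base models. Their guarantee is for one segment with fixed base models. Ours is averaged over segments and includes the cost of learning those models.

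Crammer & Mansour (2012) and Deng & Qiao (2024) study tasks that share $K$ hypotheses. Deng and Qiao prove that joint empirical risk minimization is NP-hard, and note that this does not exclude other learners. Aliakbarpour et al. (2024) give statistical bounds for representation learning with few samples per task. Hanneke & Kpotufe (2022) and Hanneke & Xu (2026) prove statistical limits on adaptation. Our obstruction arises where the statistical problem is easy.

**Learning from small batches.** Bairaktari et al. (2023) boost several tasks simultaneously by maximizing a sum of squared correlations. This is the criterion used by our order-two estimator, whose convex relaxation is related to that of Argyriou et al. (2008).

For linear regression, Das et al. (2023) use batches of size about $K$ when a $1/K$ fraction of the batches is relevant. Kong et al. (2020) and Diakonikolas et al. (2025) reduce the batch size with higher moments. The latter obtain $O(r^2K^{6/r})$ from moments of order $2r$, for isotropic covariates with suitable certifiable moment bounds. Those papers give explicit algorithms with running-time guarantees. We assume a learner, allow arbitrary classes and distributions, and determine the exact dependence on the order.

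**Limits of restricted access.** Hazan & Koren (2016) prove optimization-oracle lower bounds for online learning. Feldman & Ghazi (2017) establish a hierarchy for $k$-wise statistical queries. Their model restricts access to the data, whereas our procedures see the full sample and have restricted access to the class.

Hiding a component by matching moments is used by Diakonikolas et al. (2018). Large atoms of limited-independence distributions are studied by Peled et al. (2011). To handle exact learners, we combine such a distribution with the regularity method of Diakonikolas et al. (2010), the invariance principle of Mossel et al. (2010), and a change of measure for the terms to which invariance does not apply.

## 3 Problem Formulation

**Segments and local shifts.** There are $N$ segments. Segment $s$ has training and test distributions $P^{(s)}$ and $Q^{(s)}$ on $\mathcal X\times\mathcal Y$. We observe independent samples $(X_{si},Y_{si})\sim P^{(s)}$ for $i\le n$. The importance weight $w_s=dQ^{(s)}/dP^{(s)}$ depends only on $x$ under local covariate shift, and only on $y$ under local label shift. We write $w_{si}=w_s(X_{si},Y_{si})$.

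**Test risk and benchmark.** For predictors $f^{(s)}:\mathcal X\to[-1,1]$, let
$$R_s(f^{(s)})=\mathbb E_{Q^{(s)}}\ell(Y,f^{(s)}(X)),\qquad R(f)=\frac1N\sum_sR_s(f^{(s)}).$$
Given a class $\mathcal H$ of functions into $[-1,1]$, the benchmark is the best clustering with one model per cluster:
$$\mathrm{OPT}_K=\min_{h_1,\dots,h_K\in\mathcal H}\frac1N\sum_s\min_kR_s(h_k).$$
We do not assume that this clustering is accurate or identifiable.

**Learners of order $q$.** An objective of order $q$ is a finite sum
$$\psi(h)=\sum_j\varphi_j\big(h(x_{j1}),\dots,h(x_{jq})\big),\qquad |\psi|:=\sum_j\|\varphi_j\|_\infty .$$
The points and the bounded functions $\varphi_j$ are arbitrary. A learner of order $q$ and accuracy $\tau\in[0,1]$ returns $h\in\mathcal H$ with
$$\psi(h)\ge\max_{\mathcal H}\psi-\tau|\psi|.$$
It is *exact* if $\tau=0$. Sample weights, pseudo-labels, custom losses and base margins are all available at order one.

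**Black-box procedures.** A procedure knows the spaces, the loss, the numerical parameters, the weights and the sample. It obtains information about $\mathcal H$ only through at most $T$ adaptive calls to the learner. Each call reveals the whole returned function. Other computation is unrestricted, and the output need not belong to $\mathcal H$. Define
$$\mathcal E_{q,\tau}(T)=\inf_{\text{procedures}}\ \sup\ \big(\mathbb E R(\hat f)-\mathrm{OPT}_K\big).$$
The supremum is over problems satisfying Assumption 5.1 below and learners of order $q$ and accuracy $\tau$.

For $u\in\mathbb R^N$, we use normalized norms $\|u\|_p=(N^{-1}\sum_s|u_s|^p)^{1/p}$. Logarithms are natural unless a base is shown. We put $a=\sqrt{\eta/n}$.

## 4 Learning Shared Base Models

### 4.1 Moment Boosting

A useful base model may correlate with the residuals of only a $1/K$ fraction of the segments. An even moment of the segment-level correlations prevents the other segments from canceling this signal. Higher moments separate it better from noise.

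Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Extend and smooth the loss by
$$\bar\ell(y,v)=\ell(y,\operatorname{clip}v)+(|v|-1)_+,\qquad
\ell_\gamma(y,v)=\min_{u\in\mathbb R}\Big\{\bar\ell(y,u)+\frac{(v-u)^2}{2\gamma}\Big\}.$$
Derivatives of losses refer to their second argument.

> **Algorithm 1: Moment boosting**
>
> **Inputs:** the sample, weight estimates $\hat w_{si}\ge0$, and a learner of order at least $2r$.
>
> **Step 1.** Set $A=K^{1/(2r)}$, $\gamma=Aa$, $M=\lceil a^{-2r}\rceil$ and $F_0=0$. Normalize the weights:
> $$\omega_{si}=\hat w_{si}\Big/\max\Big\{1,\frac1n\sum_j\hat w_{sj}\Big\}.$$
>
> **Step 2.** For $t=0,\dots,M-1$:
>
> (a) Define the residual correlations
> $$\xi_s(h)=-\frac1n\sum_i\omega_{si}\,\ell_\gamma'\big(Y_{si},F_t^{(s)}(X_{si})\big)\,h(X_{si}).$$
>
> (b) Call the learner on $N^{-1}\sum_s\xi_s(h)^{2r}$ to obtain $h_t$.
>
> (c) With $\theta_t=2/(t+2)$, set
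> $$u_s=\Big(\frac{\xi_s(h_t)}{\max\{a,\|\xi(h_t)\|_{2r}\}}\Big)^{2r-1},\qquad
> F_{t+1}^{(s)}=(1-\theta_t)F_t^{(s)}+\theta_tAu_sh_t.$$
>
> **Output:** $\hat f^{(s)}=\operatorname{clip}F_M^{(s)}$.

This is a Frank–Wolfe method (see Jaggi, 2013). Every segment receives a clipped linear combination of the same $M$ base models. No clustering is computed.

### 4.2 Exploiting Overlap

Let $\bar Q=N^{-1}\sum_sQ_X^{(s)}$ be the pooled test covariate distribution. We say that the heterogeneity is at most $\kappa$ if
$$\frac1N\sum_s\mathbb E_{\bar Q}\Big(\frac{dQ_X^{(s)}}{d\bar Q}\Big)^2\le\kappa. \tag{1}$$
The left side is $1$ for a common distribution and $N$ for disjoint supports.

When $\kappa$ is small, the segments can distinguish models along only a few directions. Algorithm 2, in Appendix A, finds these directions with an order-two learner. It uses them to build an explicit class that can stand in for $\mathcal H$, and then solves the clustering problem over that class.

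### 4.3 Computational Complexity

Algorithm 1 makes $\lceil(n/\eta)^r\rceil$ calls. Outside the learner, each round needs $O(Nn)$ evaluations of a base model and of $\ell_\gamma'$. Although the objective expands into $Nn^{2r}$ terms, it can be evaluated in one pass over the data. Algorithm 2 makes polynomially many calls, but uses exhaustive search between them.

## 5 Theoretical Analysis

**Assumption 5.1 (Regularity conditions).** The loss $\ell:\mathcal Y\times[-1,1]\to[0,1]$ is convex and $1$-Lipschitz in its second argument. The class satisfies $\log|\mathcal H|\le d$, where $d\ge1$. The weights satisfy $w_s\le\eta$, where $1\le\eta\le n$. Finally, $K\ge2$.

The assumption is in force throughout. Constants $c,C>0$ are universal unless stated otherwise, and $C_K$ depends only on $K$.

**Theorem 5.2 (The order hierarchy).** Let $q\ge2$ and $r=\lfloor q/2\rfloor$. Suppose that
$$T\ge\lceil(n/\eta)^r\rceil,\qquad d\ge(2T)^{C_K},\qquad N\ge d\,(n/\eta)^{r-1}.$$
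Then
$$c\min\Big\{1,\sqrt{\frac{\eta\Lambda_q(K)}n}\Big\}\le\mathcal E_{q,0}(T)\le C\min\Big\{1,\sqrt{\frac{\eta\Lambda_q(K)}n}\Big\}.$$

The two directions hold more generally, as follows.

**Theorem 5.3 (Generalization bound).** Let $r\ge1$ be an integer and $r^*=2r/(2r-1)$. Fix any $h_1,\dots,h_K\in\mathcal H$ and any $[-1,1]$-valued predictors $f^{(s)}=\sum_k\beta_{sk}h_k$ with $\sum_k|\beta_{sk}|^{r^*}\le1$ for every $s$. With a learner of accuracy $\tau$, Algorithm 1 satisfies
$$\mathbb ER(\hat f)\le R(f)+C\sqrt{\frac{\eta rK^{1/r}}n}+C\Big(\frac{\eta Kd}{Nn}+K\tau\Big)^{1/(2r)}+4\Delta_w,$$
where $\Delta_w=(Nn)^{-1}\sum_{s,i}\mathbb E|\hat w_{si}-w_{si}|$. In particular, $R(f)$ may be replaced by $\mathrm{OPT}_K$.

**Theorem 5.4 (Lower bound).** Let $q\ge2$ and $T\ge1$. Suppose that either

- (a) $d\ge(2T)^{C_K}$, or
- (b) $\tau>0$ and $d\ge CK\tau^{-2}\log(KT)$.

Then, for every $N$,
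$$\mathcal E_{q,\tau}(T)\ge c\min\Big\{1,\sqrt{\eta\Lambda_q(K)/n}\Big\}.$$
This remains true if $\mathcal X$ is finite, all covariate distributions are known, and every segment satisfies both local covariate shift and local label shift.

**Theorem 5.5 (Collapse under overlap).** Suppose that $\mathcal X$ is finite, $\bar Q$ and the weights are known, and (1) holds for a known $\kappa$. Let
$$N\ge Cd(\kappa Kn)^7,\qquad \tau\le(12\kappa K^2n^2)^{-1}.$$
Then Algorithm 2 makes at most $3\kappa Kn/\eta$ calls to an order-two learner of accuracy $\tau$, and
$$\mathbb ER(\hat f)\le\mathrm{OPT}_K+C\min\Big\{1,\sqrt{\eta\log K/n}\Big\}.$$
If $d\ge\log K$, this rate is optimal even when $\kappa=1$ and $\mathcal H$ is known.

The main tool for exact learners is the next inequality. A law on $\{\pm1\}^m$ is *$q$-wise uniform* if every set of at most $q$ coordinates is uniformly distributed. We write $U$ for the uniform law on a cube.

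**Theorem 5.6 (Comparison of polynomial thresholds).** Let $\mu$ be $q$-wise uniform on $\{\pm1\}^m$, with every atom at least $2^{-m-1}$. There is a constant $C(m,q)$ such that, for every $N$, every polynomial $\psi$ of degree at most $q$ on $\{\pm1\}^{mN}$, and every $\delta\in(0,1]$,
$$\mu^{\otimes N}(\psi\ge0)\ge\delta\quad\Longrightarrow\quad U(\psi\ge0)\ge\exp\big(-(2/\delta)^{C(m,q)}\big).$$

**Remark 5.7 (Where the rate comes from).** A model used by one cluster agrees with the optimal labels on a $1/K$ fraction of the segments. On a segment with about $rK^{1/r}$ points, this is compatible with its agreement pattern being $(2r+1)$-wise uniform. The learner then has no reason to prefer that model to the best of many random ones. On much larger segments, the $2r$-th moment exposes it.

**Remark 5.8 (Comparison with the multiply robust estimator).** For $r=1$, the coefficient set in Theorem 5.3 is the Euclidean unit ball, the default in the first stage of Wilkins-Reeves et al. (2024). Algorithm 1 thus competes with the best bounded first-stage predictors over all choices of $K$ base models.

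For this larger benchmark, the term $\sqrt{\eta K/n}$, truncated at one, is statistically necessary when $d\ge\log K$. To see this, take $m\in(K/2,K]$ a power of two and let $\mathcal H$ consist of the rows of a Hadamard matrix. Every sign vector is a unit-norm combination of these rows, so Lemma B.2 applies.

**Remark 5.9 (Order one).** The proof of Theorem 5.4 also applies at $q=1$, with $K\ge4$ and block size $m=2n$. It gives regret at least $1/16$ when $\tau>0$ and $d\ge Cn\tau^{-2}\log(KT)$. This boundary case includes pipelines that reach the class only through weighted fits with base margins.

## 6 Conclusion and Future Work

Without assumptions across segments, and in the regime of Theorem 5.2, the order of a black-box learner determines how many labels each segment needs. An odd order gives the same rate as the preceding even order. Reaching the statistical rate requires order proportional to $\log K$. With enough overlap, order two suffices.

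Our lower bounds concern black-box access to worst-case classes. They are not running-time lower bounds for a particular model family. For exact learners they exclude only a polynomial number of calls, and we do not know whether the exponential bound for approximate learners extends to them. It also remains to determine the rate at intermediate heterogeneity, and to make Algorithm 2 computationally efficient.

## Appendix A: Additional Implementation Details

We specify Algorithm 2. We may assume $n\ge3$, since otherwise any output satisfies Theorem 5.5. Points with $\bar Q(x)=0$ have zero weight and are ignored.

Work in $\mathcal L=L^2(\bar Q\otimes\mathrm{Unif}[-1,1])$. Associate a function in $\mathcal L$ with each model $h$, and a predictor with each $[0,1]$-valued $e\in\mathcal L$, by
$$e_h(x,t)=\mathbf 1\{t<h(x)\},\qquad f_e(x)=-1+\int_{-1}^1e(x,t)\,dt .$$
Define
$$\hat\Gamma_{si}(e)=\frac{w_{si}}2\int_{-1}^1e(X_{si},t)\,\ell'(Y_{si},t)\,dt,\qquad \gamma=\frac a{\sqrt K},\qquad D=\Big\lfloor\frac{2\kappa}{\gamma^2}\Big\rfloor+1 .$$
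Note that $D\le3\kappa Kn/\eta$.

For a list $e_1,\dots,e_j$ of $[0,1]$-valued functions, let $V$ be its span and put
$$\Omega=\Big(I+\sum_{i\le j}e_i\otimes e_i\Big)^{-1},\qquad
\Psi(e)=\frac1N\sum_s\hat\Gamma_{s1}(\Omega e)\,\hat\Gamma_{s2}(\Omega e).$$
By a fixed rule, choose a $\gamma$-net of the ball of radius $1/\gamma$ in $V$, of size at most $(3/\gamma^2)^j$. Let $\mathcal G$ consist of its members clipped pointwise to $[0,1]$. Simulation by clipped linear combinations is in the spirit of Trevisan et al. (2009).

> **Algorithm 2: Sharing under overlap**
>
> **Step 1.** Start with the empty list.
>
> **Step 2.** Repeat at most $D$ times. Call the learner on $h\mapsto\Psi(e_h)$, obtaining $h$. If some $e\in\{e_h\}\cup\mathcal G$ has $\Psi(e)\ge2\gamma^2$, append it to the list. Otherwise stop.
>
> **Step 3.** Using the observations with $i\ge3$, minimize the weighted empirical risk over all choices of $K$ predictors from $\{f_g:g\in\mathcal G\}$ and all assignments of segments to them.

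## Appendix B: Proofs of the Theorems and Supporting Lemmas

### B.1 Supporting Lemmas

**Lemma B.1 (Maximal inequality).** For each $h\in\mathcal H$, let $\zeta_1(h),\dots,\zeta_N(h)$ be independent and $[-1,1]$-valued, with $\mathbb Ee^{t\zeta_s(h)}\le e^{t^2a^2/2}$ for all $t$. Then
$$\mathbb E\max_h\|\zeta(h)\|_{2r}\le4a\sqrt r+(8a^2d/N)^{1/(2r)}.$$

*Proof.* Put $\lambda=1/(8a^2)$. Each of the variables satisfies $\mathbb Ee^{2\lambda\zeta^2}\le\sqrt2$. We have $e^x\le1+xe^x$, $\zeta^{2r}\le\zeta^2$, and $\zeta^{2r}\le r!\lambda^{-r}e^{\lambda\zeta^2}$. Hence
$$\mathbb Ee^{\lambda\zeta^{2r}}\le1+\lambda\mathbb E\big[\zeta^{2r}e^{\lambda\zeta^2}\big]\le\exp\big(2\lambda(r/\lambda)^r\big).$$
Jensen's inequality and summation over $h$ give
$$\mathbb E\max_h\|\zeta(h)\|_{2r}^{2r}\le\frac d{\lambda N}+2(r/\lambda)^r.$$
Take $2r$-th roots. ∎

The lower bounds use the following *sign problem*. The labels are $\{-1,0,1\}$ and $\ell(y,u)=(1-yu)/2$. Segment $s$ has a set $B_s$ of $m$ points and an independent, uniformly random function $v_s:B_s\to\{\pm1\}$. Under $Q^{(s)}$, the covariate is uniform on $B_s$, and $Y\in\{\pm1\}$ has conditional mean $\varepsilon v_s(X)$. With one further point $o$, set
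$$P^{(s)}=\eta^{-1}Q^{(s)}+(1-\eta^{-1})\delta_{(o,0)},\qquad \varepsilon=\min\Big\{\frac12,\sqrt{\frac{\eta m}{6n}}\Big\}.$$
The weight is $\eta\mathbf 1\{x\ne o\}=\eta\mathbf 1\{y\ne0\}$, so the shift is of both local types. Neither the weights nor the covariate distributions depend on $v$.

**Lemma B.2 (Guessing signs).** In the sign problem, every predictor satisfies $0\le R(f)-R(v)\le\varepsilon$. If $\hat f$ depends on $v$ only through the sample, then $\mathbb E[R(\hat f)-R(v)]\ge\varepsilon/4$.

*Proof.* The excess risk is the average of $\frac\varepsilon2(1-f^{(s)}(x)v_s(x))$ over $s$ and $x\in B_s$. Flipping one sign changes the sample law by Kullback–Leibler divergence
$$\frac n{\eta m}\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3n\varepsilon^2}{\eta m}\le\frac12.$$
By Pinsker's inequality the total variation distance is at most $1/2$. Thus $\mathbb E[\hat f^{(s)}(x)v_s(x)]\le1/2$. ∎

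**Lemma B.3 (A hidden atom).** Suppose that $r\ge1$ and $2r\le m\le rK^{1/r}/42$, or that $r=0$ and $K\ge4$. There is a $(2r+1)$-wise uniform law $\mu$ on $\{\pm1\}^m$ with $\mu(\mathbf 1)\ge1/K$ and every atom at least $2^{-m-1}$.

*Proof.* Let $r\ge1$. A polynomial $p$ of degree at most $2r$ satisfies $\|p\|_{L^2(U)}\le e^{2r}\|p\|_{L^1(U)}$ (O'Donnell, 2014, Theorem 9.22). It has at most $(em/2r)^{2r}$ coefficients. By Cauchy–Schwarz,
$$|p(\mathbf 1)|\le(e^3m/2r)^r\|p\|_{L^1(U)}\le(K/4)\|p\|_{L^1(U)}.$$
By Hahn–Banach, there is a function $g$ with $|g|\le K/4$ and $\mathbb E_U[gp]=p(\mathbf 1)$ for all such $p$. For $r=0$, take $g\equiv1$. Define
$$\mu=\frac{\delta_{\mathbf 1}+\delta_{-\mathbf 1}}K+\Big(1-\frac{g(z)+g(-z)}K\Big)U .$$
The density in the second term is at least $1/2$. The total mass is one because $\mathbb E_Ug=1$. Odd monomials have mean zero by symmetry. Nonconstant even monomials of degree at most $2r$ have mean $2/K-2/K=0$. ∎

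In the rest of B.1 and in B.2, $\mu$ is as in Theorem 5.6, and constants may depend on $m$ and $q$. We also write $\mu$ for its product over blocks. All polynomials are multilinear of degree at most $q$, and $\|\psi\|$ is the $L^2(U)$ norm.

Such polynomials have the same mean under $\mu$ and $U$. Under either law $\nu$,
$$c\|\psi\|\le\|\psi\|_{L^2(\nu)}\le\|\psi\|_{L^4(\nu)}\le C\|\psi\|. \tag{2}$$
Indeed, group the monomials by the set of blocks they touch. By $q$-wise uniformity, the groups are orthogonal under both laws. Each involves at most $q$ blocks, on which the two laws are comparable up to constants. This compares the $L^2$ norms. The $L^4$ bound is hypercontractivity for bounded-degree functions on finite product spaces with atoms bounded below (O'Donnell, 2014, Theorem 10.21).

Let $F$ be a sum of squares of polynomials. Then (2), Minkowski's inequality and the Paley–Zygmund inequality give, under either law,
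$$\mathbb E_\nu F^2\le C(\mathbb E_UF)^2,\qquad \nu(F\ge c\,\mathbb E_UF)\ge c. \tag{3}$$

Let $\operatorname{Var}\psi$ be the variance under $U$. Let $I_s(\psi)$ be the sum of squared coefficients of the monomials touching block $s$. Call $\psi$ *$\rho$-regular* if $\max_sI_s\le\rho\operatorname{Var}\psi$, and *$\rho$-flat* if $\operatorname{Var}\psi\le\rho(\mathbb E\psi)^2$. The next lemma adapts the argument of Diakonikolas et al. (2010) to blocks.

**Lemma B.4 (Block regularity).** For $\rho,\delta\in(0,1/2]$ and every $\psi$, there is a decision tree that reveals at most $C\rho^{-3}\log(1/\delta)$ whole blocks and has the following property. With $\mu$-probability at least $1-\delta$, the restriction of $\psi$ at the leaf is $\rho$-regular or $\rho$-flat.

*Proof.* Assume $\psi$ is nonconstant. Order the blocks by decreasing $I_s$, and put $W_j=\sum_{s>j}I_s$. Let $\alpha=c_1\rho^2$ for a small constant $c_1$, and $L=\lceil\alpha^{-1}\log(q/\alpha)\rceil$. Write $\psi^z$ for a restriction.

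Suppose that $I_{j+1}\le\alpha W_j$ and $W_j>0$ for some $j<L$. Reveal the first $j$ blocks. The quantity $\operatorname{Var}\psi^z$ is a sum of squares of polynomials in $z$, with $U$-mean at least $W_j/q$. For $s>j$, so is $I_s(\psi^z)$, with $U$-mean $I_s$. By (3), we have $\operatorname{Var}\psi^z\ge cW_j$ with probability at least $c$, and
$$\mathbb E_\mu\sum_{s>j}I_s(\psi^z)^2\le C\sum_{s>j}I_s^2\le C\alpha W_j^2.$$
By Markov's inequality, $\psi^z$ is $\rho$-regular with probability at least $c/2$ if $c_1$ is small.

Otherwise, $W_L\le(1-\alpha)^LW_0\le\alpha\|\psi\|^2$. Reveal the first $L$ blocks, or all of them if there are fewer. The constant term of $\psi^z$ is a polynomial in $z$ with squared norm at least $\|\psi\|^2-W_L\ge\|\psi\|^2/2$. By (3), its square is at least $c\|\psi\|^2$ with probability at least $c$. Also $\mathbb E_\mu\operatorname{Var}\psi^z\le C\alpha\|\psi\|^2$. Thus $\psi^z$ is $\rho$-flat with probability at least $c/2$.

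Repeat this step at unsuccessful leaves for $C\log(1/\delta)$ rounds. ∎

### B.2 Proof of Theorem 5.6

Put $\gamma=(\delta/2)^{C_1}$ and $\rho=\gamma^{C_2}$, choosing first $C_1$ and then $C_2$ sufficiently large. Apply Lemma B.4 with failure probability $\delta/2$. Some leaf is regular or flat and has conditional $\mu$-probability at least $\delta/2$ of $\{\psi\ge0\}$. The $U$-probability of that leaf is at least $\exp(-(2/\delta)^C)$. It therefore suffices to treat its restriction, which we again call $\psi$.

The claim is immediate for constant $\psi$, so normalize $\operatorname{Var}\psi=1$. Chebyshev's inequality under $\mu$ and (2) give
$$\mathbb E\psi\ge-b,\qquad b=C\delta^{-1/2}\ge2.$$
If $\mathbb E\psi>2$, then $U(\psi\ge0)\ge3/4$. We may thus assume $|\mathbb E\psi|\le b$. Since $\rho b^2<1$, the polynomial is not flat, so it is $\rho$-regular.

Let $r=\lfloor q/2\rfloor$. Write $\psi=\psi_{\rm lo}+\psi_{\rm hi}$, where $\psi_{\rm hi}$ collects the monomials with more than $r$ variables in some block. Each such monomial has exactly one such block, because $2(r+1)>q$.

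**Case 1: $\|\psi_{\rm hi}\|\le\gamma$.** We use two published results.

- Consider a multilinear polynomial of degree at most $q$ in independent orthonormal families, on finite spaces with atoms bounded below. If it has variance one and influences at most $\rho$, replacing the nonconstant members of the families by independent standard Gaussians changes its distribution function by at most $C\rho^c$ (Mossel et al., 2010, Theorem 3.19).
- A Gaussian polynomial of degree at most $q$ and variance one lies in any interval of length $t$ with probability at most $Ct^{1/q}$ (Carbery & Wright, 2001).

Within a block, monomials of degree at most $r$ are orthonormal under both $\mu$ and $U$, since $2r\le q$. Also $\operatorname{Var}\psi_{\rm lo}\in[3/4,1]$. After rescaling, the first result therefore compares both laws of $\psi_{\rm lo}$ to the same Gaussian polynomial. Under either law, (2) shows that $|\psi_{\rm hi}|>\sqrt\gamma$ has probability at most $C\gamma$. Hence
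$$\begin{aligned}
\delta/2&\le\mu(\psi_{\rm lo}\ge-\sqrt\gamma)+C\gamma\\
&\le U(\psi_{\rm lo}\ge\sqrt\gamma)+C\gamma^{1/(2q)}+C\rho^c\\
&\le U(\psi\ge0)+C\gamma^{1/(2q)}+C\rho^c .
\end{aligned}$$
Our parameter choices give $U(\psi\ge0)\ge\delta/4$.

**Case 2: $\|\psi_{\rm hi}\|>\gamma$.** The second moments under the two laws need not agree, so we change measure instead.

For a set $\mathcal I$ of blocks, consider the monomials of $\psi_{\rm hi}$ whose large block is in $\mathcal I$ and whose other blocks are outside it. By averaging over a uniformly random $\mathcal I$, we can choose it so that their squared coefficients sum to at least $2^{-q}\gamma^2$.

Fix the blocks outside $\mathcal I$ to a uniformly random value $z$. For $s\in\mathcal I$, let $p_s$ be the part of $\psi^z$ consisting of monomials contained in block $s$ and of degree greater than $r$. Put $S=\sum_s\|p_s\|^2$. Then
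$$\mathbb E_zS\ge2^{-q}\gamma^2,\qquad \mathbb E_z\sum_s\|p_s\|^4\le C\sum_sI_s^2\le C\rho,\qquad \mathbb E_z\|\psi^z\|^2\le1+b^2 .$$
By (3) and Markov's inequality, with probability at least $c$ we have simultaneously
$$S\ge c\gamma^2,\qquad \max_s\|p_s\|_\infty\le C\rho^{1/4},\qquad \|\psi^z\|\le C_3b.$$
Here we used $\|p_s\|_\infty\le2^{m/2}\|p_s\|$.

Fix such a $z$ and let $\lambda=(1+C_3b)/S$. For large $C_2$, we have $\lambda\|p_s\|_\infty\le1$ for all $s$. Thus $\prod_s(1+\lambda p_s)$ is the density of a product law $\nu$ with respect to $U$.

Under $\nu$, a monomial in one block of degree between $1$ and $r$ has mean zero. Every monomial touching two or more blocks has such a factor. Consequently,
$$\mathbb E_\nu\psi^z=\mathbb E_U\psi^z+\lambda S\ge1 .$$
The density has second moment at most $e^{\lambda^2S}$. By Hölder's inequality and (2),
$$1\le e^{\lambda^2S/2}\cdot Cb\cdot U(\psi^z\ge0)^{1/4}.$$
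Since $\lambda^2S\le C/(\delta\gamma^2)$, averaging over $z$ completes the proof. ∎

### B.3 Proof of Theorem 5.3

Define the convex class
$$\mathcal F=A\cdot\operatorname{conv}\{(s,x)\mapsto u_sh(x):h\in\mathcal H,\ \|u\|_{r^*}\le1\}.$$
The comparator $f$ belongs to $\mathcal F$, because Hölder's inequality gives
$$\sum_k\|\beta_{\cdot k}\|_{r^*}\le K^{1/(2r)}\Big(\frac1N\sum_{s,k}|\beta_{sk}|^{r^*}\Big)^{1/r^*}\le A.$$

**Optimization.** The extension $\bar\ell$ is convex and $1$-Lipschitz. Its envelope $\ell_\gamma$ is convex, $1$-Lipschitz and $1/\gamma$-smooth, and $\bar\ell-\gamma/2\le\ell_\gamma\le\bar\ell$. Let
$$L(F)=\frac1{Nn}\sum_{s,i}\omega_{si}\ell_\gamma(Y_{si},F^{(s)}(X_{si})).$$

Since $n^{-1}\sum_i\omega_{si}\le1$, we have $|\xi_s|\le1$. The objective in Step 2(b) has order $2r$ and size at most one. Hence $\|\xi(h_t)\|_{2r}\ge\max_h\|\xi(h)\|_{2r}-\tau^{1/(2r)}$. The vector in Step 2(c) satisfies
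$$\|u\|_{r^*}\le1,\qquad \frac1N\sum_su_s\xi_s(h_t)\ge\|\xi(h_t)\|_{2r}-a,\qquad \|u\|_2^2\le a^{2-2r}.$$
The last bound uses $\xi_s^{4r-2}\le\xi_s^{2r}$.

Thus $Auh_t$ minimizes the linearization of $L$ over $\mathcal F$ to within $A(a+\tau^{1/(2r)})$. It has $\omega$-weighted empirical mean square at most $A^2a^{2-2r}$, and by convexity so does every iterate. Put
$$G_t=L(F_t)-L(f)-A(a+\tau^{1/(2r)}).$$
Convexity and smoothness give
$$G_{t+1}\le(1-\theta_t)G_t+2\theta_t^2Aa^{1-2r}.$$
By induction, $G_M\le8Aa^{1-2r}/(M+2)\le8Aa$. Writing $\hat R_\omega$ for the $\omega$-weighted empirical risk under $\ell$, we obtain
$$\hat R_\omega(\hat f)\le\hat R_\omega(f)+10Aa+A\tau^{1/(2r)}. \tag{4}$$

**Weights.** Let $W_s=n^{-1}\sum_iw_{si}$. Since $\mathbb Ew_{si}=1$ and $\mathbb Ew_{si}^2\le\eta$, we have $\mathbb E(W_s-1)_+\le a$. Moreover,
$$\frac1n\sum_i|\omega_{si}-w_{si}|\le\frac2n\sum_i|\hat w_{si}-w_{si}|+(W_s-1)_+.$$
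Replacing $\omega$ by $w$ on both sides of (4) therefore costs at most $4\Delta_w+2a$ in expectation.

**Generalization.** Let $\tilde w_{si}=w_{si}/\max\{1,W_s\}$. With independent uniform signs $\sigma_{si}$, put
$$\zeta_s(h)=\frac1n\sum_i\sigma_{si}\tilde w_{si}h(X_{si}).$$
Symmetrize, replace $w$ by $\tilde w$, and apply the contraction inequality. This gives
$$\mathbb E\sup_{F\in\mathcal F}(R-\hat R_w)(\operatorname{clip}F)\le2a+2A\,\mathbb E\max_h\|\zeta(h)\|_{2r}.$$
Conditionally on the sample, Lemma B.1 applies, because $n^{-1}\sum_i\tilde w_{si}\le1$ and $n^{-2}\sum_i\tilde w_{si}^2\le a^2$. Combining its bound with (4) and $\mathbb E\hat R_w(f)=R(f)$ proves the theorem. ∎

### B.4 Proofs of Theorems 5.4 and 5.2

Put $\pi=e^{-d/2}/4$. For a function $\psi$ on the cube, let $t(\psi)$ be the largest $t$ with $U(\psi\ge t)\ge\pi$.

**Lemma B.5 (Hiding from one call).** Let $\mu$ be as in Theorem 5.6, let $Z\sim\mu^{\otimes N}$, and let $\delta\in(0,1/2]$. Suppose that $d\ge2(2/\delta)^{C(m,q)}$, or that $\tau>0$ and $d\ge16mq^2\tau^{-2}\log(1/\delta)$. Then every order-$q$ objective satisfies
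$$\Pr\big(\psi(Z)>t(\psi)+\tau|\psi|\big)\le\delta.$$

*Proof.* On the cube, $\psi$ is a polynomial of degree at most $q$. Assume the first condition, and suppose $\Pr(\psi(Z)>t(\psi))>\delta$. Let $t'$ be the least value of $\psi$ above $t(\psi)$. Theorem 5.6 gives $U(\psi\ge t')\ge e^{-d/2}$, contradicting the definition of $t(\psi)$.

Now assume the second condition and normalize $|\psi|=1$. Let $b_s$ be the sum of $\|\varphi_j\|_\infty$ over terms touching block $s$, so that $\sum_sb_s\le q$. Condition on the $L=\lfloor d/(2m)\rfloor$ blocks with the largest $b_s$, or on all blocks if there are fewer. The remaining blocks satisfy
$$\sum b_s^2\le q^2/(L+1)\le2mq^2/d.$$
By $q$-wise uniformity, the conditional mean of $\psi$ is the same under both laws. By McDiarmid's inequality, a deviation from it of more than $\tau/2$ in a given direction has probability at most $\exp(-\tau^2d/(16mq^2))\le\delta$.

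Let $\psi^*$ be the largest conditional mean. Then
$$U(\psi\ge\psi^*-\tau/2)\ge2^{-mL}(1-\delta)\ge\pi,\qquad \Pr(\psi(Z)>\psi^*+\tau/2)\le\delta.$$
These two inequalities imply the claim. ∎

We now prove Theorem 5.4. By enlarging the constants, either hypothesis ensures that $d$ exceeds any prescribed universal constant and that $K,T\le e^{d/8}$. All models below equal $1$ at the point $o$.

**The statistical bound.** In the sign problem, let all $B_s$ be one set of $m=\lfloor\log_2K\rfloor$ points. Let $\mathcal H$ consist of all sign functions on this set. Then $|\mathcal H|\le K$ and $\mathrm{OPT}_K=R(v)$. The class does not depend on $v$, so Lemma B.2 gives regret at least
$$c\min\Big\{1,\sqrt{\eta\log K/n}\Big\}. \tag{5}$$

Now put $r=\lfloor q/2\rfloor$ and $m=\lfloor rK^{1/r}/42\rfloor$. If $r>\log K$ or $m<2r$, then $\Lambda_q(K)\le84\log K$ and (5) suffices. Otherwise, Lemma B.3 applies, and
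$$m\ge\Lambda_q(K)/84,\qquad mq^2\le CK.$$
In particular, $m$ and $q$ are bounded in terms of $K$. Under either hypothesis of the theorem, Lemma B.5 applies with $\delta=1/(32KT)$.

**The class.** Use the sign problem with disjoint sets $B_s$ of size $m$. Independently of $v$, assign each segment an independent uniform cluster $k(s)\in\{1,\dots,K\}$. Set $Z_s^k=\mathbf 1$ if $k=k(s)$. Otherwise draw $Z_s^k$ independently from
$$\frac{\mu-K^{-1}\delta_{\mathbf 1}}{1-K^{-1}}.$$
For each $k$, the vector $Z^k$ has law $\mu^{\otimes N}$. Let $h_k=vZ^k$, with the product taken pointwise. Then $h_{k(s)}=v_s$ on $B_s$.

Let $\mathcal H$ consist of these $K$ models and $J=\lfloor e^d\rfloor-K$ independent uniform sign functions, called decoys. We have $\log|\mathcal H|\le d$ and $\mathrm{OPT}_K=R(v)$. The learner returns the first best decoy whenever this meets its accuracy requirement. Otherwise it returns an exact maximizer.

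**The reference run.** Consider a run in which every call receives the first best decoy. Its queries are independent of all the $Z^k$. Its output depends on $v$ only through the sample, so its expected regret is at least $\varepsilon/4$.

We claim that, with probability at least $31/32$, every answer to a query $\psi$ in this run has value at least $t(\psi)$. Fix the sample and the randomness of the procedure. For any fixed sequence of fewer than $T$ decoy indices, consider the query made after receiving those decoys. It is independent of the other decoys, of which there are at least $J-T$. They all fall below its threshold with probability at most $(1-\pi)^{J-T}$. There are at most $J^T$ index sequences, and
$$J^T(1-\pi)^{J-T}\le\exp(Td-e^{d/2}/16)\le1/32.$$
This proves the claim.

**Comparison with the actual run.** Condition on $v$ and the reference run. Multiplication by $v$ preserves $U$, as well as the order and size of an objective. Lemma B.5 and a union bound show that, with probability at least $31/32$,
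$$\psi(h_k)\le t(\psi)+\tau|\psi|$$
for every $k$ and every query in the reference run.

When both events hold, every reference answer meets the accuracy requirement. By induction on the calls, the two runs then coincide. Regret lies in $[0,\varepsilon]$, so the actual expected regret is at least $\varepsilon/4-\varepsilon/16\ge\varepsilon/8$. Some fixed instance attains this bound. Since $m\ge\Lambda_q(K)/84$, Theorem 5.4 follows. ∎

**Proof of Theorem 5.2.** The lower bound is Theorem 5.4(a). For the upper bound, let $j\le r$ attain $\Lambda_q(K)$, and apply Theorem 5.3 with parameter $j$ and the true weights. The algorithm makes at most $T$ calls. The condition on $N$ gives
$$\frac{\eta Kd}{Nn}\le K(\eta/n)^r\le K(\eta/n)^j,$$
so the second error term is absorbed by the first. Regret is always at most one. ∎

### B.5 Proof of Theorem 5.5

We use the notation of Appendix A. Unmarked norms are those of $\mathcal L$.

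**Linearizing the risk.** Let $\Gamma_s(e)=\mathbb E\hat\Gamma_{s1}(e)$. This equals $\langle G_s,e\rangle$ for a function with $|G_s|\le dQ_X^{(s)}/d\bar Q$. Put
$$\Sigma=\frac1N\sum_sG_s\otimes G_s,\qquad \|e\|_\Sigma^2=\frac1N\sum_s\Gamma_s(e)^2.$$
Condition (1) gives $\operatorname{tr}\Sigma\le\kappa$, and Jensen's inequality gives $\|e\|_\Sigma\le\|e\|$. For $h\in\mathcal H$ and $[0,1]$-valued $e$,
$$R_s(h)=R_s(-1)+2\Gamma_s(e_h),\qquad R_s(f_e)\le R_s(-1)+2\Gamma_s(e). \tag{6}$$
The inequality holds because $\ell'(y,\cdot)$ is nondecreasing. Among $[0,1]$-valued functions with a given integral, the indicator of an initial interval minimizes the integral against it.

**The queries.** Let $E:\mathbb R^j\to\mathcal L$ have the listed functions as columns. Then
$$I-\Omega=E(I+E^*E)^{-1}E^*,\qquad \|E(I+E^*E)^{-1}\|_{\rm op}\le1/2.$$
Hence $((I-\Omega)e)(x,t)=\langle k_{x,t},e\rangle$ for a function with $\|k_{x,t}\|_{L^1}\le\|k_{x,t}\|\le\sqrt D/2$.

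It follows that $\hat\Gamma_{si}(\Omega e_h)$ is a sum of functions of single values $h(x)$, whose sup norms total at most $2\eta\sqrt D$. Thus $\Psi(e_h)$ has order two and size at most $4\eta^2D$. By the condition on $\tau$, the learner maximizes it to within $\gamma^2$.

**Concentration.** Fix a list and a $[0,1]$-valued $e$. Then $\Psi(e)$ is an average of $N$ independent variables bounded by $4\eta^2D$, and its mean is $\|\Omega e\|_\Sigma^2$.

The possible lists of length less than $D$, together with a candidate from $\{e_h:h\in\mathcal H\}\cup\mathcal G$, form a family that does not depend on the sample. Its size is at most
$$D\big(e^d+(3/\gamma^2)^D\big)^D\le\exp\big(Cd(\kappa Kn)^3\big).$$
For each member, Hoeffding's inequality gives
$$\Pr\Big(\big|\Psi(e)-\|\Omega e\|_\Sigma^2\big|>\gamma^2\Big)\le2\exp\Big(-\frac N{288\,\kappa^2K^4n^4}\Big).$$
By the condition on $N$, all these deviations are at most $\gamma^2$ with probability at least $1-1/n$. We work on this event. Its complement adds at most $1/n\le a$ to the expected regret.

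**Termination.** Each appended function has $\|\Omega e\|_\Sigma^2\ge\gamma^2$. By the Sherman–Morrison formula, appending it decreases $\operatorname{tr}(\Sigma\Omega)$ by
$$\frac{\|\Omega e\|_\Sigma^2}{1+\langle e,\Omega e\rangle}\ge\frac{\gamma^2}2.$$
The trace is nonnegative and starts at no more than $\kappa$. The stopping test is therefore met within $D$ calls. At that point every $e\in\{e_h:h\in\mathcal H\}\cup\mathcal G$ has $\Psi(e)\le3\gamma^2$, and so
$$\|\Omega e\|_\Sigma\le2\gamma. \tag{7}$$

**Simulating the class.** Fix $h\in\mathcal H$, and let $\Pi$ be the orthogonal projection onto $V$. Let $g^*$ minimize
$$\|\Pi(g-e_h)\|^2+\gamma^2\|g\|^2$$
over $[0,1]$-valued $g$. Comparison with $e_h$ gives $\|\Pi(g^*-e_h)\|\le\gamma$. The first-order condition says that $g^*$ is the pointwise projection onto $[0,1]$ of
$$\gamma^{-2}\,\Pi(e_h-g^*).$$
This function lies in $V$ and has norm at most $1/\gamma$. Clipping is a contraction, so some $g\in\mathcal G$ has $\|g-g^*\|\le\gamma$. Therefore $\|\Pi(g-e_h)\|\le2\gamma$.

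The operator $I-\Omega=(I-\Omega)\Pi$ has norm at most one. By (7),
$$\|g-e_h\|_\Sigma\le\|\Omega g\|_\Sigma+\|\Omega e_h\|_\Sigma+\|\Pi(g-e_h)\|\le6\gamma.$$

Apply this to the models $h_1,\dots,h_K$ attaining $\mathrm{OPT}_K$, obtaining $g_1,\dots,g_K$. Keep the same assignment of segments. By (6) and Cauchy–Schwarz, the risk increases by at most
$$2\Big(\sum_k\|g_k-e_{h_k}\|_\Sigma^2\Big)^{1/2}\le12\gamma\sqrt K=12a.$$

**Selection.** Step 3 uses independent observations and a class of log-cardinality at most
$$K\log|\mathcal G|+N\log K\le2N\log K.$$
Each weighted loss is bounded by $\eta$ and has variance at most $\eta$. Bernstein's inequality and a union bound give expected excess risk over this class at most
$$C\Big(\sqrt{\frac{\eta\log K}n}+\frac{\eta\log K}n\Big).$$
Regret is at most one, so the claimed upper bound follows. Optimality follows from (5), whose instance has $\kappa=1$ and a known class. ∎
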